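\documentclass[leqno,11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{\Large A Short Proof of the Greedy Guarantee for\\
Coverage-based Outlier Explanation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Groups of outliers can be explained by choosing tags that cover each
group and little else. Wu, Akoglu and Davidson gave a greedy algorithm for this
task and stated an approximation factor of $d\ln o$, for $d$ tags and $o$
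outliers. Their argument combines a bound on repeated counting, a reduction to
weighted set cover, and Chv\'atal's theorem. We give a direct proof that
compares each greedy step with a single tag of an optimal solution. It uses no
outside result and gives a stronger bound. The stated factor is false for $o=1$
and for nine small pairs $(d,o)$ with $d\le2$. We prove it for every other pair.
\end{abstract}

\section{Introduction}

Outlier explanation starts from instances already labeled as anomalous and asks
what sets them apart. Wu, Akoglu and Davidson~\cite{WAD} model it as a covering
problem, called disjoint weighted cross coverage minimization (D-WCCM). Each
group of outliers receives a set of tags, and every wrongly described instance
incurs a cost. Their main theorem \cite[Section~4.1]{WAD} says that the algorithm
Greedy-D-WCCM approximates the minimum cost within a factor $d\ln o$.

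\textbf{The Need for a Direct Argument.} The original analysis passes through a
weighted set cover instance with one copy of each tag per group. The objective
of that instance counts an error once for every tag that causes it, so a lemma
is needed to relate the two objectives. The logarithm is then imported from
Chv\'atal's theorem~\cite{Chvatal}. To complete this route, one must also encode
ignored outliers as extra sets and apply the lemma to the optimum. The result is
$dH_o$, where $H_o=\sum_{i\le o}1/i$, and this is larger than $d\ln o$.

\textbf{Method of Proof.} We never add up the costs of the optimal tags, so
repeated counting does not arise. At each step we look only at the optimal tag
that covers the most remaining outliers, and at the remaining outliers that the
optimum misses. These give two disjoint sets of errors of the optimum. By the
pigeonhole principle, the current price is then at most $\OPT/\lceil r/d\rceil$
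when $r$ outliers remain. Summing over $r$ proves the theorem.

This note makes three contributions.
\begin{itemize}
\item We prove the factor $d\ln o$ for $d\ge3$ and $o\ge2$ from one inequality
and one sum, with no auxiliary instance and no set cover theorem
(Theorem~\ref{thm:main}).
\item One more short lemma covers $d\le2$, as well as the constant $\epsilon$ in
the algorithm's prices, which the original analysis treats as zero
(Theorem~\ref{thm:full}).
\item We give a counterexample for each pair $(d,o)$ that we exclude. We also
show that the guarantee requires following the prose of~\cite{WAD} where it
differs from the printed formulas (Section~\ref{sec:examples}).
\end{itemize}

\section{Related Work}

The closest work is~\cite{WAD} itself, and we know of no later analysis of its
algorithm. Its argument parallels Peleg's treatment~\cite{Peleg} of red-blue set
cover~\cite{CDKM}, which weights each set by its red elements and runs greedy
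weighted set cover. The observation that one set of an optimal solution costs no
more than the whole solution also appears in that line of work.
Miettinen~\cite{Miettinen} relates red-blue set cover to positive-negative
partial set cover, the one-group, unit-weight case of D-WCCM. Peleg, and
Chlamt\'a\v{c}, Makarychev and Vakilian~\cite{CMV}, obtain better factors for
red-blue set cover. However, they use other algorithms, so their results do not
bound the output of Greedy-D-WCCM.

Charging each element the price at which it is covered is the classical idea of
Johnson~\cite{Johnson}, Lov\'asz~\cite{Lovasz} and Chv\'atal~\cite{Chvatal}. We
use it in the form given by Vazirani~\cite[Chapter~2]{Vazirani}. Capping the
first terms of the harmonic sum is also a standard device for unweighted set
cover. What we add is a price bound in terms of the D-WCCM optimum itself, which
lets both ideas apply without a reduction.

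\section{Problem Definition and Formulation}

\subsection{Notations}
\begin{itemize}
\item $\mN$ is the set of normal instances. The set $\mO$ of outliers has size
$o$ and is partitioned into groups $\mO^{(1)},\dots,\mO^{(K)}$.
\item A normal instance has weight $1$, and an outlier of group $k$ has weight
$\lambda^{(k)}>0$. Groups are numbered so that
$\lambda^{(1)}\le\dots\le\lambda^{(K)}$. The total weight of a set $Z$ of
instances is $w(Z)$.
\item $\mT$ is the set of tags and has size $d$. For $t\in\mT$, the set
$S_t\subseteq\mN\cup\mO$ consists of the instances that have tag $t$.
\item A solution is a set $\mY$ of pairs $(t,k)$. The pair $(t,k)$ places $t$ in
the description of group $k$.
\end{itemize}

\subsection{Disjoint Weighted Cross Coverage Minimization}
A pair $(t,k)$ \emph{cross covers} the instances in $S_t\setminus\mO^{(k)}$. An
instance is an \emph{error} of $\mY$ if a pair of $\mY$ cross covers it, or if it
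is an outlier with no tag in the description of its own group. D-WCCM asks for a
solution whose errors have minimum total weight. This is the integer program of
\cite[Section~3.6]{WAD}, since the errors are exactly the instances whose
indicator variables that program forces to be $1$.

Throughout, $\mY^\star$ is a fixed optimal solution, $\mV^\star$ is its set of
errors, and $\OPT=w(\mV^\star)$.

\section{Approximation Method}

\subsection{Approximation to D-WCCM}

Algorithm~\ref{alg} maintains a set $R$ of \emph{live} outliers and works in $K$
phases. In phase $k$, a pair $(t,l)$ is a \emph{candidate} if $l\ge k$ and
$S_t\cap R\neq\emptyset$. Its cost and price are
\[
w(t,l)=w\bigl(S_t\setminus\mO^{(l)}\bigr),\qquad
e(t,l)=\frac{w(t,l)}{|S_t\cap R|+\epsilon}.
\]
Here $\epsilon\ge0$ is a small constant, left unspecified in~\cite{WAD}. Ties
are broken arbitrarily.

\begin{algorithm}[h]
\caption{Greedy-D-WCCM~\cite{WAD}}\label{alg}
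\begin{algorithmic}[1]
\State $R\gets\mO$, \ $\mY\gets\emptyset$
\For{$k=1$ \textbf{to} $K$}
  \State $\tau\gets\lambda^{(k)}/(1+\epsilon)$
  \While{some candidate has price at most $\tau$}
    \State let $(t,l)$ be a candidate of least price
    \State $\mY\gets\mY\cup\{(t,l)\}$, \ $R\gets R\setminus S_t$
      \Comment{selecting step}
  \EndWhile
  \State $R\gets R\setminus\mO^{(k)}$ \Comment{ignoring step}
\EndFor
\State \textbf{return} $\mY$
\end{algorithmic}
\end{algorithm}

This is the algorithm as the text of~\cite{WAD} explains it. In three places
that text corrects or supplements the printed formula and pseudocode:
(a)~every cross covered instance, normal or not, counts with its own weight;
(b)~ignored outliers are no longer to be covered; and (c)~a tag that covers no
live outlier is not selected. Section~\ref{sec:reading} shows that each point is
necessary.

\textbf{Analysis.} Let $\ALG$ be the cost of the output $\mY$, and let $B$ be the
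set of outliers that have no selected tag. Every error outside $B$ is cross
covered, so
\begin{equation}\label{eq:cost}
\ALG\le\sum_{(t,l)\in\mY}w(t,l)+w(B).
\end{equation}
The \emph{price $p$ of a step} is $e(t,l)$ for a selecting step and $\tau$ for an
ignoring step. When a step of phase $k$ begins, every candidate has price at
least $p$. Also, every live outlier lies in a group $l\ge k$, and so weighs at
least $\tau\ge p$.

\begin{lemma}\label{lem:price}
Suppose a step of price $p$ begins with $r\ge1$ live outliers, and the candidates
that belong to $\mY^\star$ involve at most $c$ tags, where $c\ge1$. Then
$p\le\OPT/\lceil r/c\rceil$. In particular, this holds with $c=d$.
\end{lemma}

\begin{proof}
Among the candidates in $\mY^\star$, take one whose tag covers the most live
outliers, say $s$, and let $X$ be the set it cross covers. If there is no such
candidate, put $s=0$ and $X=\emptyset$. Let $U$ be the set of live outliers
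covered by no candidate in $\mY^\star$.

The sets $X$ and $U$ are disjoint, and $X\subseteq\mV^\star$. Moreover
$U\subseteq\mV^\star$, because a pair that covers a live outlier for its own
group is a candidate. Hence
\[
\OPT\ge w(X)+w(U)\ge p\,(s+|U|).
\]
Since $r\le cs+|U|\le c\,(s+|U|)$, the integer $s+|U|$ is at least
$\lceil r/c\rceil$.
\end{proof}

\begin{theorem}\label{thm:main}
For $\epsilon=0$, Algorithm~\ref{alg} has approximation factor
$F=\sum_{i=1}^{o}1/\lceil i/d\rceil$. If $d\ge3$ and $o\ge2$, then $F\le d\ln o$.
\end{theorem}

\begin{proof}
Charge each outlier the price of the step that removes it from $R$, and let $P$
be the total charge. A selecting step charges $w(t,l)$ in all, and each member
of $B$ is charged its weight. Thus $\ALG\le P$ by~\eqref{eq:cost}.

Number the outliers in reverse order of removal. The step that removes outlier
$i$ begins with at least $i$ live outliers, so Lemma~\ref{lem:price} gives
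\begin{equation}\label{eq:P}
P\le F\cdot\OPT.
\end{equation}
For $o\ge2$, bound the first two terms of $F$ by $1$ and the others by $d/i$:
\begin{equation}\label{eq:F}
F\le2+d\int_2^o\frac{dx}{x}=d\ln o-(d\ln2-2).
\end{equation}
Finally, $d\ln2>2$ when $d\ge3$.
\end{proof}

We have $F\le dH_o$ for all $d$ and $o$, so Theorem~\ref{thm:main} already
contains the bound that the set cover route gives. For $o\ge d$, bounding the
first $d$ terms by $1$ gives the sharper factor $d\,(1+\ln(o/d))$.

\subsection{Extensions to Positive $\epsilon$ and to One or Two Tags}

Both extensions follow from a bound on the weight of $B$. Each tag is selected
at most once, and we write $q=|\mY|$.

\begin{lemma}\label{lem:B}
$w(B)\le\bigl(1+(1+\epsilon)(d-q)\bigr)\OPT$.
\end{lemma}

\begin{proof}
The set $B\cap\mV^\star$ weighs at most $\OPT$. Every other member of $B$ has a
tag that $\mY^\star$ uses and $\mY$ does not, and there are at most $d-q$ such
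tags. Fix one, with $(t,k)\in\mY^\star$, and suppose that $s\ge1$ members of
$B\setminus\mV^\star$ have it. They are not errors of $\mY^\star$, so they lie in
group $k$. They were live at the ignoring step of phase $k$, when the price of
$(t,k)$ exceeded $\tau$. Their weight is therefore
$(1+\epsilon)\tau s\le(1+\epsilon)\,w(t,k)\le(1+\epsilon)\OPT$.
\end{proof}

\begin{theorem}\label{thm:full}
Let $0\le\epsilon\le0.01$. Then $\ALG\le d\ln o\cdot\OPT$ in each of the cases
\[
d\ge3,\ o\ge2;\qquad d=2,\ o\ge5;\qquad d=1,\ o\ge8.
\]
\end{theorem}

\begin{proof}
Let $d\ge3$ and charge as before. The proofs of \eqref{eq:P} and \eqref{eq:F} did
not use $\epsilon=0$. A selected pair now costs $\epsilon p\le\epsilon\OPT$ more
than its step charges, and $w(B)$ exceeds the charges to $B$ by
$\epsilon w(B)/(1+\epsilon)$. By \eqref{eq:cost} and Lemma~\ref{lem:B},
\[
\ALG\le P+\epsilon q\,\OPT+\epsilon(1+d-q)\OPT
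\le\bigl(F+\epsilon(d+1)\bigr)\OPT.
\]
The claim follows from~\eqref{eq:F}, since $0.01(d+1)\le0.68d-2<d\ln2-2$.

Let $d\le2$. Consider a step that selects $(t,l)$ at price $p$ and removes $s$
outliers. If some candidate in $\mY^\star$ has tag $t$, its price has the same
denominator, so $w(t,l)$ is at most its cost and hence at most $\OPT$. Otherwise
Lemma~\ref{lem:price} applies with $c=1$ and gives $ps\le\OPT$, so
$w(t,l)=p(s+\epsilon)\le(1+\epsilon)\OPT$. By \eqref{eq:cost} and
Lemma~\ref{lem:B},
\[
\ALG\le\bigl(1+(1+\epsilon)d\bigr)\OPT.
\]
It remains to note that $2.01<\ln8$ and $3.02<2\ln5$.
\end{proof}

\section{Examples}\label{sec:examples}

The proofs above do not depend on this section. Its examples explain the
hypotheses of Theorem~\ref{thm:full}.

\subsection{The Excluded Pairs}
For $o=1$ the factor $d\ln o$ is zero, and an outlier with no tags refutes it.

For the other nine excluded pairs, put each outlier in its own group. Take $d$
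\emph{heavy} outliers of weight $599$, the $i$th having only the $i$th tag. Take
$o-d$ \emph{light} outliers whose weights $a_1,\dots,a_{o-d}$ are the first terms
of
\[
299,\ 199,\ 99,\ 1,\ 1,\ 1,
\]
and take $600-\sum_ja_j$ normal instances. The light outliers and the normal
instances have every tag. Describing each heavy outlier by its tag shows that
$\OPT\le600$.

Every pair has cost at least $600$. When $j\ge1$ light outliers remain, each tag
covers $j+1$ live outliers and $\tau=a_j/(1+\epsilon)$. Since $(j+1)a_j<600$,
every price exceeds $\tau$. In the phases of the heavy outliers, each tag covers
at most one live outlier, and $599<600$ gives the same conclusion. Thus, for any
$\epsilon\ge0$, nothing is selected and $\ALG=599d+\sum_ja_j$.
Table~\ref{tab} shows that the factor $d\ln o$ fails in each case.

\begin{table}[h]
\centering
\caption{Counterexamples for the nine excluded pairs with $o\ge2$.}\label{tab}
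\medskip
\begin{tabular}{l|ccc|ccc}
\hline
 & \multicolumn{3}{c|}{$d=1$} & \multicolumn{3}{c}{$d=2$}\\
$o$ & 2 & 3 & 4 to 7 & 2 & 3 & 4\\
\hline
$\ALG/\OPT$ is at least & 1.49 & 1.82 & 1.99 & 1.99 & 2.49 & 2.82\\
$d\ln o$ is at most & 0.70 & 1.10 & 1.95 & 1.39 & 2.20 & 2.78\\
\hline
\end{tabular}
\end{table}

\subsection{The Reading of the Algorithm}\label{sec:reading}
Let $M\ge3$ be an integer. Tags that no instance has can be added to these
examples to increase $d$.
\begin{itemize}
\item[(a)] The printed cost formula weights cross covered outliers by the
$\lambda$ of the group being described. Let two outliers of weights $1$ and $M$
share one tag. That formula gives the tag to the lighter group, at true cost
$M$, whereas $\OPT=1$. The printed sets also omit normal instances. Then a tag
shared by an outlier of weight $1$ and $M$ normal instances is selected at price
zero, with the same result.
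\item[(b)] The printed pseudocode leaves ignored outliers in $R$. Give an outlier
of weight $M$ a private tag, and let an outlier of weight $1$ share another tag
with $M-1$ normal instances. The second tag is refused in phase $1$ but selected
in phase $2$. The cost is $M$, whereas $\OPT=1$.
\item[(c)] If tags that cover no live outlier stayed eligible, a pair of cost
zero could be selected forever when $\epsilon>0$.
\end{itemize}
Some upper bound on $\epsilon$ is also needed. Take one group of weight $1$, and
one tag shared by all $o\ge2$ outliers and two normal instances. For
$\epsilon>o-2$ the tag is refused, and the ratio is $o/2$.

\section{Conclusion}

The guarantee for Greedy-D-WCCM follows from comparing each step with one
optimal tag and summing the prices. This removes the reduction to weighted set
cover, the bound on repeated counting, and the appeal to Chv\'atal's theorem.
Together with Lemma~\ref{lem:B}, it establishes the factor $d\ln o$ for exactly
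those pairs $(d,o)$ for which that factor is valid.

\begin{thebibliography}{9}

\bibitem{CDKM}
{\sc R.~D. Carr, S.~Doddi, G.~Konjevod, and M.~Marathe}, {\em On the red-blue
set cover problem}, in SODA, 2000.

\bibitem{CMV}
{\sc E.~Chlamt\'a\v{c}, Y.~Makarychev, and A.~Vakilian}, {\em Approximating
red-blue set cover and minimum monotone satisfying assignment},
arXiv:2302.00213 (2023).

\bibitem{Chvatal}
{\sc V.~Chv\'atal}, {\em A greedy heuristic for the set-covering problem},
Math. Oper. Res., 4 (1979).

\bibitem{Johnson}
{\sc D.~S. Johnson}, {\em Approximation algorithms for combinatorial problems},
J. Comput. System Sci., 9 (1974).

\bibitem{Lovasz}
{\sc L.~Lov\'asz}, {\em On the ratio of optimal integral and fractional covers},
Discrete Math., 13 (1975).

\bibitem{Miettinen}
{\sc P.~Miettinen}, {\em On the positive--negative partial set cover problem},
Inf. Process. Lett., 108 (2008).

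\bibitem{Peleg}
{\sc D.~Peleg}, {\em Approximation algorithms for the Label-Cover$_{\rm MAX}$
and red-blue set cover problems}, in SWAT, 2000.

\bibitem{Vazirani}
{\sc V.~V. Vazirani}, {\em Approximation Algorithms}, Springer, 2001.

\bibitem{WAD}
{\sc Y.~Wu, L.~Akoglu, and I.~Davidson}, {\em Coverage-based outlier
explanation}, arXiv:1911.02617 (2019).

\end{thebibliography}
\end{document}
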